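# Optimal Oracle Complexity for Worst-class Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust distillation controls the error on the worst of $m$ classes by training a sequence of class-weighted students and averaging them. The standard guarantee needs on the order of $\log(m)/\varepsilon^2$ students to come within $\varepsilon$ of the minimax error, and no mixture of students avoids the quadratic dependence. We show that $O(\log(m/\varepsilon)/\varepsilon)$ students suffice if post-hoc logit shifts are interleaved with the training runs. The result holds for the 0-1 loss, every data distribution and every student class. The students are combined by a randomized rule that has $3m$ parameters per student and is fitted in polynomial time. For $m\ge\varepsilon^{-2}$ the bound is optimal up to a constant factor, and it also determines how much larger a robust model of any architecture must be in the worst case. Finally, the same number of training runs suffices for worst-group error with hidden, overlapping groups, when the combining rule may be an arbitrary table.

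## 1 Introduction

Distillation [1] yields small models with good average accuracy, but the accuracy that is lost tends to fall on rare or difficult classes [2, 3]. Wang et al. [4] address this by training the student for its worst-class error. Their algorithm keeps a weight for each class, fits a student to the weighted objective, raises the weights of the classes that do poorly, and repeats. After $K$ rounds it returns the average of the $K$ students, with an optimization error of order $\sqrt{\log(m)/K}$.

The number $K$ is a cost in two ways. It counts training runs. When the student class is not closed under averaging, as with networks of a fixed size, it also counts the models that must be deployed. The experiments in [4] keep only the last student, to which the guarantee does not apply.

The same square-root rate appears throughout the literature on reducing robust and fair learning to cost-sensitive learning [5–8]. It is known to be optimal for methods that return a convex combination of the oracle's answers [9]. Predictions can be combined in other ways, however. We therefore ask: *how many class-weighted students does worst-class robustness require?*

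The answer uses a second ingredient of [4], the post-hoc shift of the logits, which serves there as a baseline. We show that applying such shifts between training runs improves the rate from $1/\sqrt K$ to $1/K$, up to logarithms.

Our contributions are as follows.

(i) We give an algorithm whose worst-class 0-1 error after $K$ training runs is within $O(\log(mK)/K)$ of the minimax value of the student class. Apart from those runs it takes polynomial time. It also covers every trade-off between balanced and worst-class error (Theorem 2).

(ii) We prove a matching lower bound for every rule that combines the students' predictions (Theorem 4). We extend it to models of any architecture: for $m\ge\varepsilon^{-2}$, the worst-case price of robustness is a factor $\Theta(\log(m)/\varepsilon)$ in description length (Theorem 5).

(iii) We obtain the same rate for worst-group error with arbitrary groups that are unobserved at test time, without a bound on the size of the combining rule (Theorem 6).

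**Related Work.** *Reductions to cost-sensitive learning:* Multiplicative weights [5] underlies the robust and fair reductions of [6, 7] and the algorithms of [4, 10]. For non-smooth functions of the confusion matrix, Narasimhan et al. [8] use $O(1/\varepsilon^2)$ oracle calls, or $\mathrm{poly}(m)\log(1/\varepsilon)$ calls with the ellipsoid method. Lower bounds of order $1/\varepsilon^2$ for convex combinations appear in [9, 11]. Faster rates are known for smooth objectives [8, 12], for convex problems that allow proximal steps [13], and for realizable problems [14]. To our knowledge, no earlier method improves on $1/\varepsilon^2$ for a general student class while keeping a polylogarithmic dependence on $m$.

*Nonlinear aggregation:* Our combining rule is a form of stacking [15]. The closest earlier result is due to Alon, Gonen, Hazan and Moran [16]. They fit a binary sample with $\tilde O(1/\gamma)$ calls to a weak learner of edge $\gamma$, in place of $\tilde O(1/\gamma^2)$, by giving up majority votes. Their argument separates points with opposite labels. In our setting the classes may overlap, so they need not be separable and accuracy has to be traded between them.

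*Techniques:* We use Frank–Wolfe steps [12], entropic smoothing [13] and a logarithmic barrier. The identity that turns a balanced flow into a Dirichlet form is standard for directed Laplacians [17]. The information potential in Theorem 6 is in the spirit of correlation rounding [18]. The lower bounds combine the textbook integrality gap for set cover [19] with the Parseval bound for list decoding of parities [20].

## 2 Problem Setup

Let $\mathcal X$ be an instance space and $[m]$ a set of $m\ge2$ classes, and let $P_y$ be the distribution of the instances of class $y$. A classifier is a measurable map $g:\mathcal X\to\Delta_m$ that predicts $y$ with probability $g_y(x)$. Deterministic classifiers take the one-hot values $e_1,\dots,e_m$. The recall of class $y$ is $r_y(g)=\mathbb E_{P_y}[g_y(X)]$. Logarithms are natural unless a base is shown.

**Learning objectives.** For class weights $\lambda\in\Delta_m$ and a nonempty closed convex set $\Lambda\subseteq\Delta_m$, define

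$$
L_\lambda(g)=1-\langle\lambda,r(g)\rangle,\qquad L^\Lambda(g)=\max_{\lambda\in\Lambda}L_\lambda(g).
$$

*Robust objective:* The choice $\Lambda=\Delta_m$ gives the worst-class error $L^{\rm rob}$.

*Traded-off objective:* The choice $\Lambda=\{\lambda\in\Delta_m:\lambda_y\ge(1-\beta)/m\text{ for all }y\}$ gives the objective $L^{\rm tdf}=(1-\beta)L^{\rm bal}+\beta L^{\rm rob}$ of [4], where $L^{\rm bal}$ is the mean of the class errors.

**Student oracle.** An *oracle* is any procedure that takes class weights $\lambda$ and returns a classifier, called a student. One example is distillation with the margin-based loss of [4]. An oracle is *exact* for a class $\mathcal H$ if it returns a minimizer of $L_\lambda$ over $\mathcal H$. Our benchmark is

$$
V^\Lambda(\mathcal H)=\sup_{\lambda\in\Lambda}\ \inf_{h\in\mathcal H}L_\lambda(h),
$$

written $V^{\rm rob}(\mathcal H)$ when $\Lambda=\Delta_m$. No member of $\mathcal H$, and no mixture of members, has objective value below $V^\Lambda(\mathcal H)$.

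Randomized predictions are needed to reach this benchmark. If two classes are concentrated on the same point, the two constant classifiers give $V^{\rm rob}=1/2$, while every deterministic classifier has worst-class error $1$.

## 3 Combining Students for Worst-class Performance

For the 0-1 loss, multiplicative weights with an exact oracle yields a mixture $\frac1K\sum_k h^k$ with worst-class error $V^{\rm rob}(\mathcal H)+O(\sqrt{\log(m)/K})$ [6]. A better choice of students or mixture weights does not remove the square root. The following is a simple version of the bound in [9].

**Proposition 1 (Mixtures).** *If $m\ge 8K$, there are distributions $P_1,\dots,P_m$ and a class $\mathcal H$ such that every convex combination $g$ of $K$ members of $\mathcal H$ has $L^{\rm rob}(g)\ge V^{\rm rob}(\mathcal H)+1/\sqrt{8K}$.*

Proofs are deferred to the appendices.

A *combiner* of $K$ students is any classifier whose value at $x$ depends only on their $K$ outputs at $x$. Ours is built from two operations. The first is the post-hoc shift of [4, 10]: for $v\in\mathbb R^m$,

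$$
\mathrm{Shift}(g,v)_y=\frac{g_ye^{v_y}}{\sum_j g_je^{v_j}}.
$$

The second brings in a new student $h$: for $w,s\in[0,\frac14]^m$,

$$
\mathrm{Merge}(g,h,w,s)_y=g_y\big(1+w_y-\langle g,w\rangle-s_y\big)+\langle g,s\rangle\,h_y .
$$

Here $s_y$ is the rate at which a current prediction $y$ is handed over to $h$, and $w$ is a linearized shift. Both operations act pointwise in $x$ and return a probability vector.

## 4 Robust Distillation Algorithm

**Smoothed objective.** For a step size $\alpha\in(0,\frac14]$, put $\tau=160\alpha$ and

$$
u_\alpha(z)=z+\tau\log\frac{z+\alpha}{1+\alpha},\qquad U_y(g)=\mathbb E_{P_y}\big[u_\alpha(g_y(X))\big].
$$

Thus $U_y$ is the recall minus a small multiple of a truncated cross-entropy. For $U\in\mathbb R^m$ let

$$
\Phi_\tau(U)=\min_{\lambda\in\Lambda}\Big\{\langle\lambda,U\rangle+\tau\sum_y\lambda_y\log\lambda_y\Big\}.
\tag{1}
$$

Our potential is $\Psi_\alpha(g)=\Phi_\tau(U(g))$, and $\lambda_\alpha(g)$ denotes the corresponding minimizer. This minimizer is a softmax for $L^{\rm rob}$ and a thresholded softmax for $L^{\rm tdf}$. The gradient of $\Psi_\alpha$ with respect to a shift is

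$$
\nabla_\alpha(g)=\sum_y\lambda_y\,\mathbb E_{P_y}\big[u_\alpha'(g_y)\,g_y\,(e_y-g)\big],\qquad\lambda=\lambda_\alpha(g).
\tag{2}
$$

> **Algorithm 1: Shift-and-Merge**
>
> **Inputs:** distributions $P_1,\dots,P_m$ (for example, from a validation sample), weight set $\Lambda$, oracle, number of rounds $K$
>
> **Initialize:** $g^0\equiv(1/m,\dots,1/m)$
>
> **For** $k=0$ to $K-1$:
>
> 1. Set $\alpha=\alpha_k=4/(k+16)$, $\tau=160\alpha$ and $g=g^k$.
> 2. While $\|\nabla_\alpha(g)\|_1>2\alpha\tau$, replace $g$ by $\mathrm{Shift}\big(g,\alpha^3\operatorname{sign}\nabla_\alpha(g)\big)$.
> 3. Call the oracle with $\lambda^k=\lambda_\alpha(g)$ to obtain $h^k$.
> 4. Set $g^{k+1}=\mathrm{Merge}(g,h^k,w,s)$, where $(w,s)\in[0,\frac14]^m\times[0,\alpha]^m$ maximizes $\Psi_\alpha(g^{k+1})$ to within $\alpha\tau/2$.
>
> **Output:** $g^K$

Step 4 is a concave maximization in $2m$ variables. The shifts in Step 2 compose to a single shift, so each round stores $3m$ numbers.

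**Why does shifting help?** Mixing in a new student with weight $\alpha$ changes the class recalls by order $\alpha$, in both directions. The smoothed minimum has curvature $1/\tau$, so these changes cost about $\alpha^2/\tau$, against a gain of about $\alpha\varepsilon$. With $\tau$ of order $\varepsilon$, this forces steps of order $\varepsilon^2$.

After Step 2, a further shift can move recall between classes that $g$ confuses, at no first-order cost in weighted recall. The shift $w$ and the class-dependent rates $s$ then absorb the harmful side effects of the new student at a cost of order $\alpha^2$.

A shift can do little for class $y$ at points where $g_y$ is almost zero. At those points the logarithm in $u_\alpha$ gives an extra reward for a correct new prediction. Lemma 9 shows that one of these two effects always suffices, which permits steps of order $\varepsilon$.

## 5 Theoretical Analysis

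**Robustness guarantee for the student.** Our main result makes no assumption on the distributions or on the oracle.

**Theorem 2.** *The output of Algorithm 1 satisfies*

$$
L^\Lambda(g^K)\ \le\ \max_{k<K}L_{\lambda^k}(h^k)+\frac{1280\,\big(\log(mK)+6\big)}{K}.
$$

*In particular, $K=O(\varepsilon^{-1}\log(m/\varepsilon))$ calls to an exact oracle for $\mathcal H$ give $L^\Lambda(g^K)\le V^\Lambda(\mathcal H)+\varepsilon$.*

*The classifier $g^K$ is computed from the students' outputs in $O(mK)$ operations. If the $P_y$ are supported on $n$ points, the rest of the algorithm takes $\mathrm{poly}(n,m,K)$ real operations and evaluations of (1).*

If the oracle is only approximately optimal, its error enters the bound additively and does not accumulate over rounds.

**Teacher labels and finite samples.** Let $\eta_y(x)$ and $\pi_y$ be the conditional class probabilities and class priors. Let $p^t$ be a teacher with marginals $\pi^t_y=\mathbb E_x[p^t_y(x)]>0$. Suppose that validation labels are drawn from $p^t(x)$, and that we have $n$ independent instances for each label. True validation labels correspond to $p^t=\eta$.

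**Corollary 3.** *Suppose the students lie in a finite class $\mathcal H$, and that $\mathcal H$ and $p^t$ are fixed independently of the validation sample. Run Algorithm 1 on that sample. With probability at least $1-\delta$, the errors under the true distributions satisfy*

$$
\begin{aligned}
L^\Lambda(g^K)\le{}&\max_{k<K}L_{\lambda^k}(h^k)+\underbrace{\max_y\mathbb E_x\left|\frac{p^t_y(x)}{\pi^t_y}-\frac{\eta_y(x)}{\pi_y}\right|}_{\text{Approximation error}}\\
&+\underbrace{O\left(\sqrt{\frac{K\log|\mathcal H|+mK^2+\log(1/\delta)}{n}}\right)}_{\text{Estimation error}}+\underbrace{O\left(\frac{\log(mK)}{K}\right)}_{\text{Convergence}}.
\end{aligned}
$$

The approximation error is the quantity identified in [4]. The student guarantee there concerns the cross-entropy, and requires a student class that contains the teacher and is closed under linear transformations. Corollary 3 concerns the 0-1 loss and applies to compressed students.

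**Can fewer students suffice?** For $\varepsilon\in(0,\frac18]$ and $m\ge1/\varepsilon$, put

$$
K^*=\frac{\log_2(2m\varepsilon)}{16\,\varepsilon}.
$$

**Theorem 4.** *There are distributions $P_1,\dots,P_m$ and a finite class $\mathcal H$ such that every combiner $g$ of fewer than $K^*$ members of $\mathcal H$ has $L^{\rm rob}(g)\ge V^{\rm rob}(\mathcal H)+2\varepsilon$.*

The bound holds however the students are selected, so it also applies to oracles that accept example-dependent costs. For $m\ge\varepsilon^{-2}$, Theorems 2 and 4 show that the optimal number of oracle calls and the optimal ensemble size are both $\Theta(\log(m)/\varepsilon)$.

**Can another architecture be smaller?** One might hope to distill the ensemble into a much smaller model that reads $x$ directly. Call a finite family $\mathcal G$ of classifiers *$\varepsilon$-robust for $\mathcal H$* if, for all $P_1,\dots,P_m$, some $g\in\mathcal G$ has $L^{\rm rob}(g)\le V^{\rm rob}(\mathcal H)+\varepsilon$. A member of $\mathcal G$ is described by $\log_2|\mathcal G|$ bits.

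**Theorem 5 (Price of robustness).** *Let $\varepsilon\in(0,\frac18]$ and $m\ge1/\varepsilon$. There is a constant $C$, depending only on $m$ and $\varepsilon$, such that the following hold for finite classes $\mathcal H$ of deterministic classifiers.*

*(i) Every $\mathcal H$ has an $\varepsilon$-robust family with $\log_2|\mathcal G|\le O(\varepsilon^{-1}\log(m/\varepsilon))\log_2|\mathcal H|+C$.*

*(ii) There are arbitrarily large $\mathcal H$ for which every $\varepsilon$-robust family has $\log_2|\mathcal G|\ge K^*\log_2|\mathcal H|-C$.*

**From classes to groups.** Let $D_1,\dots,D_m$ be arbitrary distributions on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is a finite label set. Put $r_i(g)=\mathbb E_{D_i}[g_Y(X)]$, and define $L_\lambda$ and $L^\Lambda$ as before. The groups may overlap or disagree about labels, and the classifier does not observe the group. The oracle now takes group weights and returns a deterministic classifier.

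**Theorem 6 (Worst-group error).** *There is a procedure that, given $D_1,\dots,D_m$, makes $K$ oracle calls with weights $\lambda^k\in\Lambda$ and returns a combiner $g$ of the answers $h^k$ with*

$$
L^\Lambda(g)\ \le\ \max_{k<K}L_{\lambda^k}(h^k)+\frac{1280\,\big(\log(m^2K)+6\big)}{K}.
$$

For example, suppose that each group is one point with a binary label, and that the oracle always has error at most $\frac12-\gamma$. After $O(\gamma^{-1}\log(m/\gamma))$ calls every point has error below $\frac12$, so rounding $g$ fits all the points. Up to the logarithm, this recovers the bound on oracle calls in [16].

Several limitations remain. The combiner in Theorem 6 is a table that may have $|\mathcal Y|^K$ rows, and we do not know whether it can be replaced by an efficient rule. We have not optimized the constants or the estimation error, and we report no experiments. Our upper and lower bounds need not match when $m<\varepsilon^{-2}$, and for small $m$ cutting-plane methods use fewer calls.

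## Appendix A. Proofs

The lower-bound constructions use at most $m$ classes. Each remaining class is concentrated on an input of its own, which every student classifies correctly.

### A.1 Proof of Proposition 1

Choose $N=2^\nu$ with $2K\le N<4K$. For each nonzero $p\in\mathbb F_2^\nu$, create two classes $(p,0)$ and $(p,1)$, both concentrated on the input $p$. For $q\in\mathbb F_2^\nu$, let the student $h_q$ predict $(p,\langle p,q\rangle)$ on input $p$.

For a mixture $\mu$ of students, the larger of the two errors at $p$ is $\frac12+\frac12|\hat\mu(p)|$, where $\hat\mu(p)=\sum_q\mu_q(-1)^{\langle p,q\rangle}$. The uniform mixture shows that $V^{\rm rob}\le\frac12$. If $\mu$ has at most $K$ atoms, Parseval's identity gives

$$
\sum_{p\ne0}\hat\mu(p)^2=N\|\mu\|_2^2-1\ge N/K-1.
$$

Hence $\hat\mu(p)^2\ge1/K-1/N\ge1/(2K)$ for some $p\neq0$. ∎

### A.2 Three lemmas

Throughout, $\alpha\le\frac14$, $\tau=160\alpha\le40$ and $u=u_\alpha$. Put $\varphi(t)=t\log t-t+1$, which is nonnegative for $t\ge0$.

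**Lemma 7.** *Let $\lambda$ attain the minimum in $\Phi_\tau(U)$. Then every $\lambda'\in\Lambda$ is supported within the support of $\lambda$, and for every $d\in\mathbb R^m$,*

$$
\Phi_\tau(U+d)-\Phi_\tau(U)\ \ge\ \min_{\lambda'\in\Lambda}\big\{\langle\lambda',d\rangle+\tau\,\mathrm{KL}(\lambda'\|\lambda)\big\}\ \ge\ \langle\lambda,d\rangle-\frac{\|d\|_\infty^2}{2\tau}.
$$

*Proof.* Up to an additive constant, the function minimized in (1) is $\tau\,\mathrm{KL}(\cdot\|q)$ with $q_y\propto e^{-U_y/\tau}$. The Pythagorean inequality for the information projection onto a closed convex set [21] states that

$$
\mathrm{KL}(\lambda'\|q)\ge\mathrm{KL}(\lambda'\|\lambda)+\mathrm{KL}(\lambda\|q)\qquad\text{for all }\lambda'\in\Lambda.
$$

This gives the support claim and the first inequality. The second follows from $\langle\lambda'-\lambda,d\rangle\ge-\|\lambda'-\lambda\|_1\|d\|_\infty$ and Pinsker's inequality $\mathrm{KL}(\lambda'\|\lambda)\ge\frac12\|\lambda'-\lambda\|_1^2$. ∎

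The next two lemmas are pointwise. In them, $g$ and $h$ are probability vectors on any finite label set. Define

$$
b_y=\frac{\tau}{g_y+\alpha}\in(0,160],\qquad c_y=u'(g_y)\,g_y=(1+b_y)\,g_y .
$$

For $w$ with entries in $[0,\frac14]$ and $s$ with entries in $[0,\alpha]$, define

$$
A_y(w)=c_y\sum_jg_j\big[(w_y-w_j)-(w_y-w_j)^2\big],
$$

$$
B_y(s)=\big(1+\tfrac25b_y\big)\langle g,s\rangle\,h_y-s_y\,(g_y+2\tau).
$$

The function $A_y$ is concave, $B_y$ is linear, and $-81\alpha\le B_y\le65\alpha$.

**Lemma 8.** *If $g'=\mathrm{Merge}(g,h,w,s)$, then $u(g'_y)-u(g_y)\ge A_y(w)+B_y(s)$.*

*Proof.* Put $\bar w=\sum_jg_j(w_y-w_j)\in[-\frac14,\frac14]$, $a=\bar w-s_y$ and $p=\langle g,s\rangle h_y\in[0,\alpha]$. Then $g'_y=g_y(1+a)+p$, and

$$
\frac{g'_y+\alpha}{g_y+\alpha}=1+x_1+x_2,\qquad x_1=\frac{ag_y}{g_y+\alpha}\in[-\tfrac12,\tfrac14],\qquad x_2=\frac{p}{g_y+\alpha}\in[0,1].
$$

On this range,

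$$
\log(1+x_1+x_2)\ge\log(1+x_1)+\frac{x_2}{1+x_1+x_2}\ge x_1-x_1^2+\tfrac25x_2 .
$$

Since $\tau x_1=b_yg_ya$, $\tau x_1^2\le b_yg_ya^2$ and $\tau x_2=b_yp$, we get

$$
u(g'_y)-u(g_y)\ge c_ya-b_yg_ya^2+(1+\tfrac25b_y)\,p .
$$

Now $a^2\le\bar w^2+s_y$, $b_yg_y\le\min(c_y,\tau)$ and $c_y\le g_y+\tau$. The right side is therefore at least $c_y(\bar w-\bar w^2)+B_y(s)$. Jensen's inequality gives $\bar w^2\le\sum_jg_j(w_y-w_j)^2$, which completes the proof. ∎

The following lemma is the main step. It supplies a response $(w,s)$ to any multiplicative change $t$ of the class weights.

**Lemma 9.** *Let $t$ be a nonnegative vector, and let $\theta_j$ be the point of $[\frac12,2]$ nearest to $t_j$. Take $w_j=\theta_j/8$ and $s_j=\alpha/(2\theta_j)$. Then for every $y$,*

$$
t_y(A_y+B_y)+\tau\varphi(t_y)\ \ge\ \frac\alpha2\,(h_y-g_y-2\tau)+\frac{c_y}{16}\sum_jg_j\,(\theta_y^2-\theta_j^2).
$$

*Proof.* The vectors $w$ and $s$ lie in the allowed ranges. We first show that the left side is at least $\theta_y(A_y+B_y)$.

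If $t_y>2$, then all differences $w_y-w_j$ lie in $[0,\frac14]$, so $A_y\ge0$. If $t_y<\frac12$, they are all nonpositive, so $A_y\le0$. In every case $(t_y-\theta_y)A_y\ge0$.

The tangents to the convex function $\varphi$ at $\frac12$ and $2$ give $\varphi(t_y)\ge|t_y-\theta_y|\log2$. Since $|B_y|\le81\alpha<\tau\log2$, we also have $(t_y-\theta_y)B_y+\tau\varphi(t_y)\ge0$.

It remains to bound $\theta_y(A_y+B_y)$. Put $\delta_j=|\theta_y-\theta_j|\le\frac32$. The identity $\theta_y(\theta_y-\theta_j)=\frac12\delta_j^2+\frac12(\theta_y^2-\theta_j^2)$ and the bound $\theta_y\le2$ give

$$
\theta_yA_y=c_y\sum_jg_j\Big[\frac{\theta_y(\theta_y-\theta_j)}8-\frac{\theta_y\delta_j^2}{64}\Big]\ \ge\ c_y\sum_jg_j\Big[\frac{\delta_j^2}{32}+\frac{\theta_y^2-\theta_j^2}{16}\Big].
$$

The ratio $\theta_y/\theta_j$ is at least $1-2\delta_j$ and also at least $\frac14$. Hence

$$
\begin{aligned}
\theta_yB_y&=\frac\alpha2\Big[h_y\sum_jg_j\big(1+\tfrac25b_y\big)\frac{\theta_y}{\theta_j}-g_y-2\tau\Big]\\
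&\ge\frac\alpha2(h_y-g_y-2\tau)+h_y\sum_jg_j\Big[\frac{\alpha b_y}{20}-\alpha\delta_j\Big].
\end{aligned}
$$

Because $0\le h_y\le1$, the lemma follows once we show that

$$
\frac{c_y\delta_j^2}{32}+\frac{\alpha b_y}{20}\ \ge\ \alpha\delta_j .
\tag{3}
$$

If $b_y\ge30$, the second term alone suffices. Otherwise, $b_yg_y=\alpha(160-b_y)$ implies

$$
c_yb_y=\alpha(160-b_y)(1+b_y)\ge160\alpha.
$$

By the arithmetic–geometric mean inequality, the left side of (3) is then at least $2\delta_j\sqrt{\alpha c_yb_y/640}\ge\alpha\delta_j$. ∎

### A.3 Proof of Theorem 2

**Properties of the potential.** For $z\in[0,1]$ we have $z-\tau\log(1+1/\alpha)\le u_\alpha(z)\le z$, and the entropy term in (1) lies in $[-\tau\log m,0]$. Therefore

$$
\langle\lambda_\alpha(g),r(g)\rangle-\tau\log\big(m(1+1/\alpha)\big)\ \le\ \Psi_\alpha(g)\ \le\ 1-L^\Lambda(g).
\tag{4}
$$

Also,

$$
u_\alpha(z)=z-160\int_z^1\frac{\alpha}{x+\alpha}\,dx.
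$$

Both this expression and the entropy term are nonincreasing in $\alpha$. So lowering $\alpha$ never lowers $\Psi_\alpha(g)$.

**Step 2 terminates and does not lower the potential.** Let $v=\operatorname{sign}\nabla_\alpha(g)$. Fix $x$ and $y$, and let $z(\gamma)=\mathrm{Shift}(g,\gamma v)_y$. Write $\bar v$ and $\sigma^2\le1$ for the mean and variance of $v$ under the shifted probability vector. Then

$$
z'=z(v_y-\bar v),\qquad z''=z\big((v_y-\bar v)^2-\sigma^2\big)\ge-z.
$$

Since $0\le zu'(z)\le1+\tau$ and $z^2u''(z)\ge-\tau$, it follows that

$$
|(u\circ z)'|\le2(1+\tau)\le82,\qquad (u\circ z)''\ge-4\tau-(1+\tau)\ge-201.
$$

By (2) and Lemma 7, a shift by $\gamma v$ raises $\Psi_\alpha$ by at least

$$
\gamma\|\nabla_\alpha(g)\|_1-101\gamma^2-\frac{(82\gamma)^2}{2\tau}\ \ge\ \gamma\|\nabla_\alpha(g)\|_1-\frac{50\gamma^2}{\alpha}.
$$

For $\gamma=\alpha^3$ and $\|\nabla_\alpha(g)\|_1>2\alpha\tau=320\alpha^2$, this is at least $270\alpha^5$. By (4), the loop ends after $O(\alpha^{-5}\log(m/\alpha))$ iterations.

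**Progress in Step 4.** Let $g$ be the classifier after Step 2 of round $k$, and write $\lambda=\lambda^k$ and $h=h^k$. Define

$$
F(w,s;\lambda')=\sum_y\lambda'_y\,\mathbb E_{P_y}\big[A_y(w)+B_y(s)\big]+\tau\,\mathrm{KL}(\lambda'\|\lambda).
$$

By Lemmas 7 and 8, the best merge raises $\Psi_\alpha$ by at least $\max_{w,s}\min_{\lambda'\in\Lambda}F$. The function $F$ is continuous, concave in $(w,s)$ and convex in $\lambda'$, and both domains are compact and convex. By the minimax theorem [22], we may exchange the maximum and the minimum.

Fix $\lambda'\in\Lambda$. Put $t_y=\lambda'_y/\lambda_y$, with $t_y=1$ when $\lambda_y=0$. Then $\mathrm{KL}(\lambda'\|\lambda)=\sum_y\lambda_y\varphi(t_y)$. Take $(w,s)$ from Lemma 9, and note that this choice does not depend on $x$. Integrating that lemma against $\lambda_yP_y$, summing over $y$ and using (2) gives

$$
F(w,s;\lambda')\ \ge\ \frac\alpha2\big(\langle\lambda,r(h)-r(g)\rangle-2\tau\big)+\frac1{16}\big\langle\nabla_\alpha(g),\theta^2\big\rangle ,
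$$

where $\theta^2$ is the entrywise square. By the stopping rule in Step 2, the last term is at least $-\frac14\|\nabla_\alpha(g)\|_1\ge-\alpha\tau/2$. Allowing for the tolerance in Step 4, we obtain

$$
\Psi_\alpha(g^{k+1})\ \ge\ \Psi_\alpha(g)+\frac\alpha2\big(\langle\lambda,r(h)\rangle-\langle\lambda,r(g)\rangle-4\tau\big).
\tag{5}
$$

**Solving the recursion.** Put

$$
\rho=\min_{k<K}\langle\lambda^k,r(h^k)\rangle,\qquad G_k=\rho-\Psi_{\alpha_k}(g^k),\qquad\ell=\log(mK)+6.
$$

For $k<K$ we have $1+1/\alpha_k\le5K$, so $\log(m(1+1/\alpha_k))+4\le\ell$. Combine (4) and (5), and recall that neither Step 2 nor the change from $\alpha_k$ to $\alpha_{k+1}$ lowers the potential. With $N=k+16$, this gives

$$
G_{k+1}\ \le\ \Big(1-\frac{\alpha_k}2\Big)G_k+80\alpha_k^2\,\ell\ =\ \Big(1-\frac2N\Big)G_k+\frac{1280\,\ell}{N^2}.
$$

By (4), $G_0\le1+40\log(5m)\le1280\ell/15$. Since $\frac{N-2}{N(N-1)}+\frac1{N^2}\le\frac1N$, induction gives $G_k\le1280\ell/(k+15)$ for all $k\le K$. Finally, (4) gives $L^\Lambda(g^K)\le1-\rho+G_K$, which is the stated bound. With an exact oracle, $L_{\lambda^k}(h^k)\le V^\Lambda(\mathcal H)$ because $\lambda^k\in\Lambda$.

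**Running time.** Step 2 was bounded above. In Step 4 the merged classifier is affine in $(w,s)$ and $u$ is concave, so the objective is a minimum of concave functions. Since $u'\le161$, it is Lipschitz in the maximum norm with an absolute constant. Projected supergradient ascent on the box therefore reaches the required tolerance in $\mathrm{poly}(m,K)$ iterations. Evaluating $g^K$ takes one shift and one merge per round. ∎

### A.4 Proofs of Theorems 4 and 5

**Construction.** Let $M=\lfloor1/(8\varepsilon)\rfloor$ and $\nu=\lfloor\log_2(m/(2M))\rfloor$. Then $M\ge1/(16\varepsilon)$ and $\nu\ge\log_2(2m\varepsilon)\geq1$, so $M\nu\ge K^*$.

A *task* is a pair $a=(i,p)$ with $i\in[M]$ and $p\in\mathbb F_2^\nu\setminus\{0\}$. An *index* is a pair $j=(i',q)$ with $i'\in[M]$ and $q\in\mathbb F_2^\nu$. There are $N=M2^\nu\le m$ indices. Say that $j$ *covers* $a$ if $i=i'$ and $\langle p,q\rangle=1$.

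Each task is covered by a fraction $1/(2M)$ of the indices. A set of indices that covers all tasks has at least $M\nu$ members, because for each $i$ its vectors $q$ must span $\mathbb F_2^\nu$.

Each task $a$ has two classes $(a,\sigma)$ with $\sigma\in\mathbb F_2$, for a total of fewer than $m$ classes. Fix $d\ge1$ and a key $z_j\in\mathbb F_2^d$ for every index. An instance of class $(a,\sigma)$ is

$$
x=\big(a,\ \xi,\ (\rho_j,\chi_j)_{j\text{ covers }a}\big),\qquad\chi_j=\langle\rho_j,z_j\rangle+\sigma,
$$

where $\xi\in\mathbb F_2$ and the $\rho_j\in\mathbb F_2^d$ are independent and uniform.

For an index $j$ and $z\in\mathbb F_2^d$, the student $h_{j,z}$ predicts $(a,\chi_j+\langle\rho_j,z\rangle)$ if $j$ covers $a$, and $(a,\xi)$ otherwise. On each class $(a,\sigma)$, the uniform mixture of the $N$ students $h_{j,z_j}$ has error

$$
\tfrac12\big(1-\tfrac1{2M}\big)\le\tfrac12-2\varepsilon.
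$$

Hence $V^{\rm rob}(\mathcal H)\le\frac12-2\varepsilon$ for every $\mathcal H$ that contains these students.

**Proof of Theorem 4.** Take $\mathcal H=\{h_{j,z_j}\}_j$. Any set of fewer than $K^*$ students leaves some task $a$ uncovered. Their outputs have the same joint law under $(a,0)$ and $(a,1)$. For any combiner, the recalls of these two classes therefore sum to at most $1$, and so $L^{\rm rob}\ge\frac12$. ∎

**Proof of Theorem 5(i).** Choose $K=O(\varepsilon^{-1}\log(m/\varepsilon))$ so that the last term in Theorem 2 is at most $\varepsilon/2$. The output of Algorithm 1 with an exact oracle is determined by $K$ members of $\mathcal H$ and a map $[m]^K\to\Delta_m$. Fix a finite $\varepsilon/2$-net of these maps in the maximum norm. Its size depends only on $m$ and $\varepsilon$. The classifiers obtained from all $K$-tuples of students and all maps in the net form an $\varepsilon$-robust family of the stated size. ∎

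**Proof of Theorem 5(ii).** Let $\mathcal H$ consist of all the $h_{j,z}$. This class does not depend on the keys, and $d\le\log_2|\mathcal H|\le d+\log_2m$. For every choice of keys, an $\varepsilon$-robust family $\mathcal G$ must contain a classifier with all recalls at least $\frac12+\varepsilon$. We bound the probability that a fixed $g$ achieves this for independent uniform keys.

For each task $a$, define

$$
f_a(\rho,\chi)=\mathbb E_\xi\big[g_{(a,0)}(x)-g_{(a,1)}(x)\big]\in[-1,1].
$$

Let $\hat f_a(\omega,J)$ be its Fourier coefficient at the character $(-1)^{\sum_j\langle\omega_j,\rho_j\rangle+\sum_{j\in J}\chi_j}$, where $J$ is a set of indices covering $a$. Call a coefficient *heavy* if it is at least $2^{-N}\varepsilon$. By Parseval's identity, each task has at most $4^N/\varepsilon^2$ heavy coefficients.

Let $\mathcal L_j$ be the set of values $\omega_j$ that occur in heavy coefficients. This list depends only on $g$ and has at most $R=m4^N/\varepsilon^2$ members.

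Under class $(a,\sigma)$, the character above has mean $(-1)^{\sigma|J|}$ if $\omega=z_J:=(z_j\mathbf 1\{j\in J\})_j$, and mean zero otherwise. If both recalls of task $a$ are at least $\frac12+\varepsilon$, then $f_a$ has mean at least $2\varepsilon$ under $(a,0)$ and at most $-2\varepsilon$ under $(a,1)$. Subtracting,

$$
\sum_{|J|\text{ odd}}\hat f_a(z_J,J)\ge2\varepsilon .
$$

One of these coefficients is heavy, so $z_j\in\mathcal L_j$ for some $j$ that covers $a$.

If $g$ succeeds, then the set $\{j:z_j\in\mathcal L_j\}$ covers all tasks, and so has at least $M\nu$ members. This has probability at most $2^N(R2^{-d})^{M\nu}$. Some member of $\mathcal G$ must succeed for every choice of keys, so a union bound gives

$$
\log_2|\mathcal G|\ \ge\ M\nu\,(d-\log_2R)-N\ \ge\ K^*\log_2|\mathcal H|-C,
$$

where $C$ does not depend on $d$. ∎

## Appendix B. Estimation Error of the Combiner

We prove Corollary 3. Fix the students $h^0,\dots,h^{K-1}$, and represent the current classifier at $x$ as $T/|T|$, where $|T|=\sum_jT_j>0$. Initially $T=(1,\dots,1)$. A shift multiplies $T_j$ by $e^{v_j}$. A merge replaces $T_y$ by

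$$
T_y\big((1+w_y-s_y)|T|-\langle T,w\rangle\big)+|T|\,\langle T,s\rangle\,h_y(x),
$$

and the new entries sum to $|T|^2$.

Regard the numbers $e^{v_j},w_j,s_j$ from all rounds as $3mK$ real parameters. One round takes the degree in these parameters from $D$ to at most $2D+3$. The condition $g^K_y(x)\ge\xi$ is therefore a single polynomial inequality of degree at most $3\cdot2^K$.

We use two standard facts.

- Sets defined by the sign of a polynomial of degree at most $D$ in $p$ real parameters have VC dimension at most $2p\log_2(12D)$ [23, Theorem 8.3].
- For a $[0,1]$-valued class of pseudo-dimension $d$, with probability at least $1-\delta$ all means over $n$ independent samples are within $O(\sqrt{(d+\log(1/\delta))/n})$ of their expectations [24].

By the first fact, the functions $g^K_y$ have pseudo-dimension $O(mK^2)$. Apply the second fact with a union bound over the $m$ classes and the $|\mathcal H|^K$ tuples of students, and apply Hoeffding's inequality to the members of $\mathcal H$. This bounds the sampling error of every recall, for all possible outputs and all students, by the estimation term in the corollary.

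The validation instances with label $y$ have density $p^t_y/\pi^t_y$ with respect to the marginal of $x$, whereas $P_y$ has density $\eta_y/\pi_y$. The two population recalls of any classifier thus differ by at most half the approximation error. Apply Theorem 2 to the empirical distributions, and transfer the errors of $g^K$ and of the $h^k$ to the true distributions. ∎

## Appendix C. Worst-group Performance

We prove Theorem 6 by applying Lemma 9 separately on each cell of the partition induced by the earlier students. This leaves one extra term, which we charge to the information that the new student reveals about the group.

**Procedure.** Let $Z^k=(h^0(X),\dots,h^{k-1}(X))$, with $Z^0$ constant, and let $\bar D=\frac1m\sum_iD_i$. Using a superscript to denote the law of a random variable, put

$$
J_i^k=\mathrm{KL}\big(D_i^{(Z^k,Y)}\,\big\|\,\bar D^{(Z^k,Y)}\big)-\log m .
$$

Since $D_i\le m\bar D$, we have $J_i^k\in[-\log m,0]$. Define

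$$
\Psi^k_\alpha(g)=\Phi_\tau\Big(\big(\mathbb E_{D_i}[u_\alpha(g_Y(X))]+\tau J_i^k\big)_{i\in[m]}\Big).
$$

For $k=0,\dots,K$, let $g^k$ maximize $\Psi^k_{\alpha_k}$ over all classifiers that are functions of $Z^k$. These form a compact set, so a maximizer exists. For $k<K$, call the oracle with the corresponding minimizer $\lambda^k$ in (1). The output is $g^K$.

The potential $\Psi^k_\alpha$ satisfies (4) with $m^2$ in place of $m$, and it is again nonincreasing in $\alpha$. Fix a round $k<K$ and drop the index from $g^k$, $h^k$, $\lambda^k$, $\alpha_k$ and $Z^k$. By the recursion in Appendix A.3, it suffices to find a function $g'$ of $Z^{k+1}$ with

$$
\Psi^{k+1}_\alpha(g')-\Psi^k_\alpha(g)\ \ge\ \Gamma:=\frac\alpha2\big(\langle\lambda,r(h)-r(g)\rangle-2\tau\big).
\tag{6}
$$

Below, $\mathbb E$ refers to $I\sim\lambda$ and $(X,Y)\sim D_I$.

**Stationarity.** Let $v$ be any $\mathbb R^{\mathcal Y}$-valued function of $Z$. For small $|\gamma|$, the formula $g_y(1+\gamma(v_y-\langle g,v\rangle))$ defines a classifier that is a function of $Z$. By Lemma 7, it changes the potential by at least $\gamma\,\mathbb E[c_Y(v_Y-\langle g,v\rangle)]-O(\gamma^2)$. Since $g$ is a maximizer and $\gamma$ may have either sign,

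$$
\mathbb E\big[c_Y\,(v_Y-\langle g,v\rangle)\big]=0 .
\tag{7}
$$

**Merging on each cell.** Take $g'=\mathrm{Merge}(g,h,w(Z),s(Z))$, with $w$ and $s$ in the ranges of Lemma 8. Define

$$
\kappa(i,Z,Y)=\mathrm{KL}\big(D_i(h(X)=\cdot\mid Z,Y)\,\big\|\,\bar D(h(X)=\cdot\mid Z,Y)\big).
$$

The chain rule gives $J_i^{k+1}-J_i^k=\mathbb E_{D_i}[\kappa(i,Z,Y)]$.

Apply Lemmas 7 and 8 and exchange the maximum and minimum, as in Appendix A.3. It then suffices to show the following. For every $\lambda'\in\Lambda$, with $t=\lambda'_I/\lambda_I$, there are tables $w,s$ such that

$$
\mathbb E\big[t\,(A_Y+B_Y+\tau\kappa)+\tau\varphi(t)\big]\ \ge\ \Gamma .
\tag{8}
$$

Put $\bar t_y(z)=\mathbb E[t\mid Z=z,Y=y]$, with value $1$ on null events, and write $\bar t=\bar t_Y(Z)$. On the cell $\{Z=z\}$, choose $w$ and $s$ by applying Lemma 9 to the vector $(\bar t_y(z))_y$. Taking expectations and using (7) with $v=\theta^2$ gives

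$$
\mathbb E\big[\bar t\,(A_Y+B_Y)+\tau\varphi(\bar t)\big]\ \ge\ \Gamma .
\tag{9}
$$

**Replacing $\bar t$ by $t$.** The quantity $A_Y+B_Y$ equals a function of $(Z,Y)$ plus $Q\cdot\mathbf 1\{h(X)=Y\}$, where

$$
Q=\big(1+\tfrac25b_Y\big)\langle g,s\rangle\in[0,\tau/2]
$$

is also a function of $(Z,Y)$. Let

$$
\zeta=D_I(h(X)=Y\mid Z,Y)-\bar D(h(X)=Y\mid Z,Y).
$$

Then $|\zeta|\le1$, and $\zeta^2\le\kappa/2$ by Pinsker's inequality. The difference $t-\bar t$ is a function of $(I,Z,Y)$ and has mean zero given $(Z,Y)$. Therefore

$$
\mathbb E\big[(t-\bar t)(A_Y+B_Y)\big]=\mathbb E\big[(t-\bar t)\,Q\,\zeta\big].
$$

Put $a=\sqrt t-\sqrt{\bar t}$. Then $t-\bar t=2a\sqrt t-a^2$, so $|(t-\bar t)\zeta|\le2a^2+t\zeta^2$. It follows that

$$
\mathbb E\big[(t-\bar t)(A_Y+B_Y)\big]\ \ge\ -\tau\,\mathbb E[a^2]-\frac\tau4\,\mathbb E[t\kappa].
\tag{10}
$$

Finally, $\mathbb E[t]=\mathbb E[\bar t]$ and $\log x\ge2(1-x^{-1/2})$ give

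$$
\mathbb E\big[\varphi(t)-\varphi(\bar t)\big]=\mathbb E\big[t\log(t/\bar t)\big]\ \ge\ \mathbb E\big[2t-2\sqrt{t\bar t}\,\big]=\mathbb E[a^2].
\tag{11}
$$

Here $t=0$ almost surely where $\bar t=0$, and those terms are read as zero.

Adding (9), (10) and $\tau$ times (11) shows that the left side of (8) is at least $\Gamma+\frac34\tau\,\mathbb E[t\kappa]\ge\Gamma$. This proves (6), and with it Theorem 6. ∎
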